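# Circulant colorings attain Spencer's lower bound for diagonal Ramsey numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Computer searches for Ramsey lower bounds are often restricted to circulant colorings. In this article we study how large a bound such colorings can certify. We prove that, for every $\varepsilon>0$ and all sufficiently large $n$, every order $q\le(1-\varepsilon)\frac{\sqrt2}{e}\,n\,2^{n/2}$, prime or composite, admits a circulant 2-coloring of $K_q$ with no monochromatic $K_n$. This matches Spencer's bound for unrestricted colorings, including its constant. The previous bound for circulant colorings was $2^{(1/2-o(1))n}$. We also obtain an off-diagonal version for large clique sizes of bounded ratio. The main new ingredient is a stability theorem for sets that have nearly as few differences as their Freiman dimension allows. The results are asymptotic and non-constructive.

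**Key words:** Ramsey numbers, Circulant graphs, Local lemma, Difference sets, Freiman dimension.

## 1. Introduction

An *$(m,n)$-coloring* of the complete graph $K_q$ colors its edges blue and red so that there is no blue $K_m$ and no red $K_n$. The Ramsey number $R(m,n)$ is the least $q$ for which no such coloring exists. In 1947, Erdős [7] used random colorings to show that $R(n,n)$ grows exponentially. In 1975, Spencer [15] gained a factor of two with the Lovász local lemma:
$$R(n,n)\ge(1-o(1))\,\frac{\sqrt2}{e}\,n\,2^{n/2}. \tag{1}$$
To our knowledge, (1) is still the best asymptotic lower bound.

For small parameters, many record colorings are circulant. Furini, Ljubić and San Segundo [8] search for such colorings by integer programming. The restriction shrinks the search space from $2^{\binom q2}$ to $2^{\lfloor q/2\rfloor}$ colorings. Their method improved 17 bounds for $R(3,n)$, but none of the diagonal instances that they tested. They also point out that the feasible orders need not be consecutive. It is therefore natural to ask how far circulant colorings reach in the diagonal case, and how early an infeasible order can occur. We show that, asymptotically, every order up to (1) is feasible.

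### 1.1. Basic notation, definitions and properties

We identify the vertices of $K_q$ with $\mathbb Z_q$. For $x\ne0$, the set $[x]=\{x,-x\}$ is called a *distance*. For $A\subseteq\mathbb Z_q$, let $\Delta(A)$ be the set of distances $[u-v]$ with $u,v\in A$ distinct. Thus $|A-A|-1\le2|\Delta(A)|$.

The equation $iz=a$ has at most $i$ solutions in $\mathbb Z_q$. In particular, at most $t^2$ elements have additive order at most $t$. Logarithms are natural.

**Definition 1** (Circulant coloring). *A coloring of $K_q$ is circulant if the color of $\{u,v\}$ depends only on $[u-v]$. As in [8], $C(m,n)$ denotes the largest order of a circulant $(m,n)$-coloring.*

**Definition 2** (Freiman dimension). *Let $A$ be a finite nonempty subset of an abelian group. A relation of $A$ is an equality $u-v=u'-v'$ between elements of $A$, not necessarily distinct. Let $\mathcal F(A)\subseteq\mathbb R^A$ be the space of functions $\phi$ with $\phi(u)-\phi(v)=\phi(u')-\phi(v')$ for every relation. The Freiman dimension of $A$ is $d(A)=\dim\mathcal F(A)-1$.*

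We use two classical results. The first is the general local lemma [2, Lemma 5.1.1] with weights $2\Pr(E)$.

**Proposition 1** (Local lemma). *Consider finitely many events, each determined by a specified nonempty subset of a family of independent random variables. Suppose that, for every event $E$, the probabilities of the events sharing a variable with $E$, including $E$ itself, sum to at most $1/4$. Then no event occurs with probability at least $\exp(-4\sum_E\Pr(E))$.*

**Proposition 2** (Plünnecke–Ruzsa inequality, see [14]). *If $A$ is a finite subset of an abelian group and $|A-A|\le K|A|$, then $|A-iA|\le K^{i+1}|A|$, where $iA$ is the $i$-fold sumset.*

We also need to count solutions of linear systems.

**Observation 1.** *Let $B$ be an integer $r\times t$ matrix of rank $r$ whose rows have $\ell_1$-norm at most $L$.*

*(i) Any system $BX=a$ has at most $L^rq^{t-r}$ solutions $X\in\mathbb Z_q^t$.*

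*(ii) If an integer vector $\ell$ lies in the real row space of $B$, then $D\ell$ is an integer combination of the rows for some integer $1\le D\le L^r$.*

*Proof.* Choose a nonsingular $r\times r$ submatrix, and let $D\le L^r$ be the absolute value of its determinant. Once the other $t-r$ unknowns are fixed, the Smith normal form shows that there are at most $D$ solutions. Part (ii) is Cramer's rule. □

### 1.2. Related works

Circulant Ramsey colorings were studied by Kalbfleisch [11]. Calkin, Erdős and Tovey [4] gave theoretical motivation and computational evidence for preferring prime orders. The integer programming approach of [8] has been developed further in [5].

Asymptotic bounds have come from random Cayley graphs. For a group of order $q$, the bound $O(\log^2q)$ on the clique number (see [1]) was improved to $O(\log q\log\log q)$ by Conlon, Fox, Pham and Yepremyan [6]. For random Cayley sum graphs on $\mathbb Z_q$, Green [9] obtained $O(\log q)$, and Green and Morris [10] obtained $(2+o(1))\log_2q$ for prime $q$.

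The closest work is that of Li [12]. It shows that a uniformly random circulant graph of any order $q$ has clique and independence numbers $(2+o(1))\log_2q$ with high probability. This gives
$$C(n,n)\ge2^{(1/2-o(1))n}. \tag{2}$$
Li also proves that every finite nonempty subset of an abelian group satisfies
$$|A-A|-1\ge|A|\,d(A). \tag{3}$$

We borrow four ideas from this literature. The use of the local lemma is Spencer's [15]. Counting sets through their relations goes back to Green [9]. Forcing monochromatic sets to have many differences, by means of a non-uniform random coloring, is an idea of [6]. Finally, Section 3 starts from Li's proof of (3) by orthogonal projection.

### 1.3. Contribution of the paper

Our main result is the following.

**Theorem 1.** *For every $\varepsilon\in(0,1/2]$ there is $m_0$ with the following property. If $m_0\le m\le n\le m/\varepsilon$ and $\varepsilon\le p\le1-\varepsilon$, then $K_q$ has a circulant $(m,n)$-coloring for every*
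$$q\le(1-\varepsilon)\min\left\{\frac me\,p^{-(m+1)/2},\ \frac ne\,(1-p)^{-(n+1)/2}\right\}.$$

In the diagonal case we can also bound the number of colorings.

**Corollary 1.** *Let $\varepsilon\in(0,1/2]$ and let $n$ be sufficiently large. For every $q\le(1-\varepsilon)\frac{\sqrt2}{e}n2^{n/2}$, there are at least $2^{(1-\varepsilon)\lfloor q/2\rfloor}$ circulant $(n,n)$-colorings of $K_q$. In particular,*
$$C(n,n)\ge(1-o(1))\,\frac{\sqrt2}{e}\,n\,2^{n/2}.$$

Thus the factor $2^{-o(n)}$ in (2) is replaced by the linear factor of (1), with the same constant. We do not improve the bounds for $R(m,n)$ itself. When $n/m$ is a fixed constant greater than one, exponentially larger unrestricted colorings are known [3, 13].

Two obstacles prevent a direct transfer of Spencer's argument. First, the $n$-subsets of an arithmetic progression of length $2n$ are very numerous and have fewer than $2n$ distances. Second, some structured sets are almost as likely to occur as generic ones. For example, a set $B\cup(-B)$ has about half as many free parameters as a generic $n$-set, but also about half as many distances. Such sets must be counted precisely, since an error factor $(1+\delta)^n$ would change the constant. The next theorem, a stability version of (3), shows that all such borderline sets come from symmetry.

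**Theorem 2.** *For every $\eta>0$ there is $\delta>0$ with the following property. Let $A$ be a set of $k$ elements of an abelian group, with $d=d(A)\ge1/\delta$ and $|A-A|-1\le(1+\delta)kd$. Then there are at least $(1-\eta)k/d$ distinct maps $\gamma$ of the form $z\mapsto c+z$ or $z\mapsto c-z$ such that $|A\cap\gamma^{-1}A|\ge(1-\eta)k$.*

Section 2 removes the first obstacle, and Section 3 proves Theorem 2. In Section 4 we count the potential monochromatic cliques. Theorem 1 and Corollary 1 are proved in Section 5, and Section 6 concludes.

## 2. Excluding sets with few distances

We will group some distances into blocks and give every block both colors. The blocks are placed so that every long enough progression of distances contains one.

**Proposition 3.** *For every integer $w\ge2$ there is an integer $J\ge2$ with the following property. For every $q$ there is a family of pairwise disjoint sets of $w$ distances, called blocks, such that $\{[x],[2x],\dots,[Jx]\}$ contains a block whenever $x\in\mathbb Z_q$ has additive order greater than $2J$.*

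*Proof.* Call $z$ a *candidate* if its additive order exceeds $2w$. Then $B_z=\{[z],\dots,[wz]\}$ has $w$ elements. Let $N(z)$ be the set of candidates $z'$ with $B_z\cap B_{z'}\ne\emptyset$. Such a $z'$ solves $jz'=\pm iz$ for some $i,j\le w$, so $|N(z)|\le L:=2w^3$.

Mark each candidate independently with probability $1/2$. Select $z$ if it is the only marked element of $N(z)$. The sets $B_z$ of selected candidates are pairwise disjoint, and each candidate is selected with probability at least $2^{-L}$.

Let $J=wT$, where $T$ is chosen below. If $x$ has additive order greater than $2J$, then $x,2x,\dots,Tx$ are distinct candidates. Let $E_x$ be the event that none of them is selected. We can greedily choose at least $T/L^2$ of them with pairwise disjoint sets $N(\cdot)$. Hence
$$\Pr(E_x)\le(1-2^{-L})^{T/L^2}.$$
Each event depends on at most $TL$ marks, and each mark affects at most $LT^2$ events. Choose $T$ so that $L^2T^3(1-2^{-L})^{T/L^2}\le1/4$. By Proposition 1, some marking avoids every $E_x$. Its selected sets $B_z$ are the required blocks. □

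**Definition 3** (Admissible set). *Given $J$, a set $A\subseteq\mathbb Z_q$ is admissible if every $x$ with $x,2x,\dots,Jx\in A-A$ has additive order at most $2J$.*

If every block contains both colors, then every monochromatic clique is admissible. Admissible sets have many differences.

**Proposition 4.** *An admissible set $A$ of size $k$ satisfies $|A-A|\ge k\,\big(k/(4J^2)\big)^{1/J^2}$.*

*Proof.* Put $K=|A-A|/k$, and consider the map
$$(a_1,\dots,a_J)\mapsto(a_2-2a_1,\ \dots,\ a_J-Ja_1)$$
on $A^J$. If two tuples have the same image, then $x=a_1-a_1'$ satisfies $ix=a_i-a_i'\in A-A$ for all $i\le J$. There are at most $4J^2$ such $x$. A tuple is determined by its image and its first entry, so every fiber has at most $4J^2$ elements. By Proposition 2,
$$k^J\le4J^2\prod_{i=2}^J|A-iA|\le4J^2K^{J^2}k^{J-1}.\qquad\square$$

## 3. Stability of the dimension inequality

*Proof of Theorem 2.* Write $M=|A-A|-1$. It suffices to consider a sequence of sets with $d\to\infty$ and $M\le(1+o(1))kd$, and to find $(1-o(1))k/d$ maps that each send all but $o(k)$ elements of $A$ into $A$.

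*Step 1: the defect in (3).* Let $P$ be the orthogonal projection of $\mathbb R^A$ onto the functions in $\mathcal F(A)$ with sum zero. Then $\operatorname{tr}P=d$ and $P\mathbf 1=0$.

For a nonzero $x\in A-A$, let $r_x$ be the number of representations $x=u-v$ with $u,v\in A$. The vector $f_x=P(\mathbf 1_u-\mathbf 1_v)$ does not depend on the representation, and
$$\sum_xr_x\|f_x\|^2=\sum_{u,v}(P_{uu}+P_{vv}-2P_{uv})=2kd.$$
Hence the numbers $\delta_x=2-r_x\|f_x\|^2$ have sum $2(M-kd)$.

Put $U_x=A\cap(A+x)$, $V_x=A\cap(A-x)$ and $\chi_x=\mathbf 1_{U_x}-\mathbf 1_{V_x}$. Then $P\chi_x=r_xf_x$ and $\|\chi_x\|^2=2r_x-2|U_x\cap V_x|$. By Pythagoras' theorem,
$$\|\chi_x-r_xf_x\|^2=r_x\delta_x-2|U_x\cap V_x|.$$
In particular $\delta_x\ge0$, which is Li's proof of (3).

The function $\chi_x$ equals $1$ on $U_x\setminus V_x$ and $0$ on $U_x\cap V_x$. Therefore
$$\sum_{u\in U_x}(r_xf_x(u)-1)^2\le2\|\chi_x-r_xf_x\|^2+2|U_x\cap V_x|\le2r_x\delta_x.$$
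For $x=u-v$ we have $f_x(u)=P_{uu}-P_{uv}$. Two applications of the Cauchy–Schwarz inequality give
$$\sum_{u\ne v}\left|P_{uu}-P_{uv}-\frac1{r_{u-v}}\right|\le\sum_x\sqrt{2\delta_x}\le2\sqrt{M(M-kd)}=o(kd). \tag{4}$$

*Step 2: a random pair.* Put $\kappa=k/d$ and $Q=\kappa P$. The diagonal entries of $Q$ have average $1$, and
$$\sum_vQ_{uv}^2=\kappa Q_{uu}. \tag{5}$$
Let $(u,v)$ be a uniformly random ordered pair of distinct elements of $A$, and let $x=u-v$. By (5), $\mathbb E\,Q_{uv}^2\le\kappa/(k-1)=o(1)$. So (4) gives $\mathbb E|Q_{uu}-\kappa/r_x|=o(1)$.

Since $r_x=r_{-x}$, the same holds with $Q_{vv}$ in place of $Q_{uu}$. Thus $\mathbb E|Q_{uu}-Q_{vv}|=o(1)$, and averaging over $v$ gives $\mathbb E|Q_{uu}-1|=o(1)$. We have shown that, in probability,
$$Q_{uu}\to1,\qquad Q_{uv}\to0,\qquad r_x/\kappa\to1. \tag{6}$$

*Step 3: a second representation.* Choose a representation $x=u'-v'$ uniformly at random. The pair $(u',v')$ is again uniformly distributed, so (6) applies to it. Comparing coordinates $u'$ and $u$ in the identity $Q(\mathbf 1_u-\mathbf 1_v)=Q(\mathbf 1_{u'}-\mathbf 1_{v'})$ gives, in probability,
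$$Q_{uu'}-Q_{vu'}\to1,\qquad Q_{uu'}-Q_{uv'}\to1. \tag{7}$$

The event that $r_x\ge\kappa/2$ and $Q_{u'u'}\le2$ has probability $1-o(1)$. Each triple $(u,v,u')$ in this event has probability at most $2/(\kappa k(k-1))$. By (5), the expectation of $Q_{uu'}^2Q_{vu'}^2$ restricted to the event is at most
$$\frac{2}{\kappa k(k-1)}\cdot k\,(2\kappa)^2=o(1).$$
Hence $Q_{uu'}Q_{vu'}\to0$ in probability. By the first limit in (7), $Q_{uu'}$ is close to $1$ or to $0$ with high probability. In the latter case $Q_{uv'}$ is close to $-1$, by the second limit.

We can therefore choose $\xi=o(1)$ such that the following event $\mathcal E$ has probability at least $1-\xi$:
$$Q_{uu}\le1+\xi,\qquad r_x\ge(1-\xi)\kappa,\qquad\max\{Q_{uu'},-Q_{uv'}\}\ge1-\xi.$$

*Step 4: the maps.* Fix $u$ with $\Pr(\mathcal E\mid u)\ge1-\xi$. Then $\mathcal E$ holds for at least $(1-\xi)^2\kappa(k-1)$ triples $(v,u',v')$.

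Let $W=\{a\in A:|Q_{ua}|\ge1-\xi\}$. By (5), $|W|\le(1+o(1))\kappa$. For $a\in W$, define
$$\gamma_a(z)=\begin{cases}a-u+z&\text{if }Q_{ua}>0,\\ a+u-z&\text{if }Q_{ua}<0.\end{cases}$$
These maps are distinct, since $\gamma_a(u)=a$.

Take a triple for which $\mathcal E$ holds. If $Q_{uu'}\ge1-\xi$, put $a=u'$, so that $\gamma_a(v)=v'$. Otherwise put $a=v'$, so that $\gamma_a(v)=u'$. In both cases $a\in W$ and $\gamma_a(v)\in A$. The pair $(a,v)$ determines the triple, because the sign of $Q_{ua}$ identifies the case. Consequently,
$$\sum_{a\in W}|A\cap\gamma_a^{-1}A|\ge(1-o(1))\kappa k.$$
There are at most $(1+o(1))\kappa$ terms, each at most $k$. So $(1-o(1))\kappa$ of them are at least $(1-o(1))k$. □

## 4. Counting admissible sets

This section proves the estimate required by the local lemma.

**Proposition 5.** *Fix $\varepsilon\in(0,1/2]$ and $J\ge2$. There is $\alpha>0$ such that the following holds for all sufficiently large $k$. Suppose that*
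$$\frac1{1-\varepsilon}\le\lambda\le\frac1\varepsilon,\qquad q\le(1-\varepsilon)\frac ke\,\lambda^{(k+1)/2},$$
*and that $x\in\mathbb Z_q$ has additive order greater than $k^{1/4}$. Then*
$$\sum_A\lambda^{-|\Delta(A)|}\le e^{-\alpha k},$$
*where the sum is over the admissible $k$-sets containing $0$ and $x$.*

We call $\lambda^{-|\Delta(A)|}$ the *weight* of $A$, and write $d=d(A)$. Throughout the section $k\to\infty$ with $\varepsilon$ and $J$ fixed. All estimates are uniform in $\lambda$, $q$, $x$ and $A$. We may assume $q\ge k$.

### 4.1. Loose sets

Call $A$ *loose* if $|\Delta(A)|\ge kd/2+k\log^2k$, and *tight* otherwise.

An ordered $k$-set of dimension $d$ satisfies $k-d-1$ linearly independent relations, which can be chosen in at most $k^{4k}$ ways. By Observation 1, there are at most $(4k^4)^kq^{d+1}$ such sets. Since $d+1\le k$, we have $q^{d+1}\lambda^{-kd/2}\le(k\lambda)^k$. Summing over $d$, the loose sets have total weight at most
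$$k\,(4k^5\lambda)^k\,\lambda^{-k\log^2k}\le e^{-k}. \tag{8}$$

### 4.2. The structure of tight sets

Let $A$ be tight and admissible. Then $|A-A|-1<kd+2k\log^2k$, so Proposition 4 gives $d/\log^2k\to\infty$. Theorem 2 now provides a set $\mathcal S$ of at least $(1-o(1))k/d$ translations and reflections, each sending only $o(k)$ elements of $A$ outside $A$. A product of boundedly many of these maps has the same property.

Suppose that translation by $h$ belongs to $\mathcal S$ or is a product of two reflections in $\mathcal S$. Each of its first $J$ powers sends some element of $A$ into $A$, so $h,\dots,Jh\in A-A$. Admissibility gives $(2J)!\,h=0$. It follows that $\mathcal S$ generates a group $\Gamma$ whose order $g$ satisfies
$$(1-o(1))\,k/d\le g\le g_0:=2\,(2J)!. \tag{9}$$

Let $H\le\mathbb Z_q$ be the subgroup corresponding to the translations in $\Gamma$. Put $\sigma=0$ if $\Gamma$ has no reflections. Otherwise put $\sigma=1$, and write the reflections as $z\mapsto c+h-z$ with $h\in H$.

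Call an orbit of $\Gamma$ *free* if it has size $g$. Non-free orbits occur only when $\sigma=1$. They have size $g/2$ and consist of the at most $g$ points $z$ with $2z\in c+H$. Every element of $\Gamma$ is a product of at most $g_0$ members of $\mathcal S$. Hence all but $o(k)$ elements of $A$ lie in free orbits contained in $A$.

For $u\in A$, let $\bar u$ be the orthogonal projection of $\mathbf 1_u$ onto $\mathcal F(A)$. These vectors span $\mathcal F(A)$ and satisfy every relation of $A$. Moreover, $\phi(u)=\langle\phi,\bar u\rangle$ for $\phi\in\mathcal F(A)$.

Fix an orbit $\Gamma a\subseteq A$. For $h\in H$, the vector $\bar u-\bar v$ is the same for all $u,v\in A$ with $u-v=h$. Summing over $v\in a+H$ shows that it is zero. If $\sigma=1$ and $u+v=c+h$, the equality $u+v=a+(c+h-a)$ then gives
$$\bar u+\bar v=\zeta:=\bar a+\overline{c-a}.$$
Set $\tilde u=\bar u$ if $\sigma=0$, and $\tilde u=\bar u-\zeta/2$ if $\sigma=1$. The vectors $\tilde u$ still satisfy every relation, and
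$$u-v\in H\ \Rightarrow\ \tilde u=\tilde v,\qquad\quad\sigma=1\text{ and }u+v\in c+H\ \Rightarrow\ \tilde u=-\tilde v. \tag{10}$$
They span a space of dimension $d+1-\sigma$. Indeed, when $\sigma=1$ they are orthogonal to $\mathbf 1$, and their differences span a space of dimension $d$.

Consider the elements of $A$ that lie in free orbits contained in $A$. Choose $a_1,\dots,a_b$ among them so that $\tilde a_1,\dots,\tilde a_b$ is a basis for the span of their vectors. Define
$$S=\bigcup_{i=1}^b\Gamma a_i,\qquad s=|S|=gb,\qquad y=k-s,\qquad j=d+1-\sigma-b.$$
We have $b\ge d-o(k)$, so (9) gives $y=o(k)$.

Each $u\in S$ has $\tilde u=\pm\tilde a_i$ for exactly one $i$, called its *index*. By linear independence, both implications in (10) are equivalences for $u,v\in S$.

### 4.3. The distances of a tight set

The next proposition improves on the bound $|\Delta(A)|\ge kd/2$ by a multiple of $k$ for every element outside $S$.

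**Proposition 6.** *For large $k$, every tight admissible $k$-set satisfies*
$$|\Delta(A)|\ge\frac{kd}2+\frac{ky}{5g_0^2}.$$

*Proof.* A distance $[u-v]$ determines $\tilde u-\tilde v$ up to sign. The *support* of a vector in the span of $\tilde a_1,\dots,\tilde a_b$ refers to this basis.

For $i<l$, the differences $a_i-u$ with $u\in\Gamma a_l$ give $g$ distances with support $\{i,l\}$. If $\sigma=1$, the differences $a_i-u$ with $u\in c-a_i+H$ give $g/2$ distances with support $\{i\}$. In either list no two differences are opposite, because the coefficient of $\tilde a_i$ is positive. Thus
$$|\Delta(S)|\ge g\binom b2+\frac{\sigma gb}2=\frac{sb}2-\frac{(1-\sigma)s}2. \tag{11}$$

Let $O_1,\dots,O_t$ be the orbits that meet $A\setminus S$, so that $y/g\le t\le y$. Choose $v_i\in O_i\cap A$. Fix $v=v_i$, and consider the distances $[v-u]$ with $u\in S$. Three kinds of coincidence can occur.

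(a) *$v-u=u'-u''$ with $u',u''\in S$.* Then $\tilde v=\tilde u+\tilde u'-\tilde u''$ has support of size at most three. If the index of $u$ were outside this support, we would have $\tilde u=\tilde u''$ or $\tilde u=-\tilde u'$. The converse of (10) would then give $v\in\Gamma u'$ or $v\in\Gamma u''$, contrary to $v\notin S$. So this case affects at most $3g$ elements $u$.

(b) *$v-u=\pm(v_l-u')$ with $l\ne i$ and $u'\in S$.* Then $\tilde v\mp\tilde v_l=\tilde u\mp\tilde u'$. If this vector were zero, the converse of (10) and the equality $v\mp v_l=u\mp u'$ would put $v$ and $v_l$ in the same orbit. So it is nonzero, and its support has size at most two and contains the index of $u$. This case affects at most $4g(t-1)$ elements $u$.

(c) *$v-u=u'-v$ with $u'\in S$.* Then $2\tilde v=\tilde u+\tilde u'$. If this vector is zero, then $\sigma=1$ and $2v\in c+H$. So if $O_i$ is free, the vector is nonzero and at most $2g$ elements $u$ are affected.

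Discard the elements $u$ affected by (a) or (b) and, if $O_i$ is free, those affected by (c). At most $5gy$ are discarded. If $O_i$ is free, the remaining elements give distinct distances. If it is not, each distance arises at most twice. In both cases $v_i$ contributes at least $b|O_i|-5gy$ distances that lie outside $\Delta(S)$ and are not contributed by any other $v_l$. Therefore
$$|\Delta(A)|\ge|\Delta(S)|+b\sum_i|O_i|-5gy^2. \tag{12}$$

By (10), elements of non-free orbits have vector zero. Free orbits contained in $A$ have their vectors in the span of the $\tilde a_i$. Each remaining orbit adds at most one dimension. So at least $j$ of the $O_i$ are free and not contained in $A$, and in particular $j\le y$.

These orbits satisfy $2|O_i|\ge|O_i\cap A|+g+1$. All other $O_i$ satisfy $2|O_i|\ge|O_i\cap A|+1$. Summing gives
$$2\sum_i|O_i|\ge y+gj+y/g.$$
We substitute this and (11) into (12), and use $s\le k$ and $sj\ge kj-y^2$:
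$$|\Delta(A)|\ge\frac k2(b+j+\sigma-1)+\frac{by}{2g}-6gy^2.$$
The first term equals $kd/2$. Since $y=o(k)$ and $b\ge k/(2g)$, the other two sum to at least $ky/(5g_0^2)$. □

### 4.4. The number of tight sets

*Proof of Proposition 5.* Fix one decomposition as in Section 4.2 for each tight admissible set containing $0$ and $x$. A subgroup of $\mathbb Z_q$ is determined by its size, so there are $O(k^2)$ possible values of $(H,\sigma,y,d)$. We fix these parameters, which determine $g$, $b$ and $j$, and count the corresponding sets.

Encode $A$ by a vector $X\in\mathbb Z_q^{\,b+y+\sigma}$ listing $a_1,\dots,a_b$, the elements $z_1,\dots,z_y$ of $A\setminus S$, and $c$ if $\sigma=1$. The elements of $A$ are the values of a fixed list of $k$ expressions:
$$a_i+h,\qquad c-a_i+h\quad(\text{if }\sigma=1),\qquad z_l,$$
where $h\in H$. We may permute the $a_i$ and replace each by any element of its orbit. So every set has at least $b!\,g^b$ encodings.

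For a given encoding, let $\ell_u$ be the linear part of the expression for $u\in A$. Each relation of $A$ gives an equation in $X$. Its coefficient row $\ell_u-\ell_v-\ell_{u'}+\ell_{v'}$ has $\ell_1$-norm at most $8$, and its right-hand side lies in $H$.

Every real vector $X'$ annihilated by these rows defines a function $u\mapsto\ell_u(X')$ in $\mathcal F(A)$. This correspondence is injective because the forms $\ell_u$ span all linear forms, and it is surjective by (10). The rows therefore have rank
$$r=b+y+\sigma-(d+1)=y-j\le y.$$

Choose $r$ relations with independent rows. Add the equation stating that one specified expression equals $0$, and the equation stating that a second one exceeds it by $x$. The resulting system can be chosen in at most $k^{4y+2}$ ways. The row $\ell_0$ is independent of all the others, since they vanish on the vector corresponding to the constant function $1$ and it does not. There are now two cases.

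- If $\ell_x-\ell_0$ is outside the span of the relation rows, Observation 1(i) gives at most $8^{y+2}q^{d-1}$ solutions.
- Otherwise it gives at most $8^{y+1}q^d$ solutions. In this case Observation 1(ii), evaluated at a solution, shows that $Dx\in H$ for some $1\le D\le8^y$. By the assumption on $x$, this forces $g_08^y>k^{1/4}$.

Put $\iota=1$ if $g_08^y>k^{1/4}$, and $\iota=0$ otherwise. The number of sets with the given parameters is at most
$$(8k^4)^{y+2}\,\frac{q^{d-1+\iota}}{b!\,g^b}. \tag{13}$$

Write $\mu=(1-\varepsilon)\sqrt\lambda\,k/e$, so that $q\le\mu\lambda^{k/2}$ and $1\le\mu\le k^2$. We have $0\le d-1\le b+y$, $b!\,g^b\ge(s/e)^b$ and $(k/s)^b\le e^y$. Using also $b\le k$, we obtain
$$\frac{q^{d-1}}{b!\,g^b}\le\mu^y\left(\frac{e\mu}s\right)^b\lambda^{k(d-1)/2}\le(ek^2)^y(1-\varepsilon)^b\lambda^{kd/2}.$$
By (13) and Proposition 6, these sets have total weight at most
$$64k^8(1-\varepsilon)^b\,q^\iota\left(8ek^6\lambda^{-k/(5g_0^2)}\right)^y\le64k^8(1-\varepsilon)^b\,q^\iota\lambda^{-ky/(6g_0^2)}.$$
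For large $k$ we have $q\le\lambda^k$, and $\iota=1$ implies $y\ge6g_0^2$. So the weight is at most $64k^8(1-\varepsilon)^{k/(2g_0)}$. Summing over the $O(k^2)$ parameter values and adding (8) completes the proof. □

## 5. Proof of the main results

*Proof of Theorem 1.* Fix an integer $w\ge1/\varepsilon$, and take $J$ and the blocks from Proposition 3. Partition the distances into *cells*: the blocks, and the remaining distances as singletons.

We color the cells independently. A singleton is blue with probability $p$. For a block, choose a random integer $Z\in\{\lfloor pw\rfloor,\lceil pw\rceil\}$ with mean $pw$, and color a uniformly random $Z$-subset blue and the rest red. Since $1\le Z\le w-1$, every block contains both colors. Thus every monochromatic clique is admissible.

For $i\le w$, let $\psi$ be the piecewise linear interpolation of $z\mapsto\binom zi$ on the nonnegative integers. It is convex, so Jensen's inequality gives
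$$\mathbb E\binom Zi=\psi(pw)\le\mathbb E\,\psi(\mathrm{Bin}(w,p))=\binom wi p^i.$$
Hence $i$ given distances of a block are all blue with probability at most $p^i$. By independence, this holds for any $i$ distances. The same argument gives $(1-p)^i$ for red.

Call a cell, and each distance in it, *regular* if all its distances have additive order greater than $n^{1/4}$. At most $w\sqrt n$ distances are not regular.

For each translation class of admissible $m$-sets $A$, introduce the event that all regular distances in $\Delta(A)$ are blue. Introduce the corresponding red event for each translation class of admissible $n$-sets. If none of these events occurs, the coloring is a circulant $(m,n)$-coloring.

Each event depends on the regular cells that meet $\Delta(A)$. There are at most $n^2$ of these. There is at least one, because $|\Delta(A)|\ge(m-1)/2>w\sqrt n$ for large $m$. The probability of the event is at most $\varepsilon^{-w\sqrt n}\lambda^{-|\Delta(A)|}$, where $\lambda=1/p$ for blue and $\lambda=1/(1-p)$ for red.

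Let $[x]$ be regular. If $[x]\in\Delta(A)$, then some translate of $A$ contains $0$ and $x$. We apply Proposition 5 with $k=m$ and with $k=n$. The events with $[x]\in\Delta(A)$ have total probability at most
$$\beta:=2\,\varepsilon^{-w\sqrt n}e^{-\alpha m}.$$
So the events sharing a cell with a given event have total probability at most $wn^2\beta$. Since $n\le m/\varepsilon$, this is at most $1/4$ for large $m$. By Proposition 1, no event occurs with probability at least
$$\exp\big(-4\beta\lfloor q/2\rfloor\big)>0. \tag{14}$$
□

*Proof of Corollary 1.* Run the preceding proof with $m=n$ and $p=1/2$. Choose $w\ge1/\varepsilon$ even and so large that $(w+1)^{1/w}\le2^{\varepsilon/2}$. A block has $\binom w{w/2}\ge2^w/(w+1)$ equally likely colorings. Hence each circulant coloring has probability at most $2^{-(1-\varepsilon/2)\lfloor q/2\rfloor}$.

For large $n$, the probability in (14) is at least $2^{-(\varepsilon/2)\lfloor q/2\rfloor}$. Dividing the two bounds gives the stated number of colorings. □

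## 6. Conclusions

We have shown that circulant colorings attain Spencer's bound for $R(n,n)$ up to a factor $1-o(1)$, and that they exist at every smaller order. Any gap in the feasible orders, and any order that is infeasible because it is composite, must therefore lie beyond this range. The threshold $m_0$ in our proof is very large, so the result gives no information on the small instances computed in [8].

As recalled in [8], Kalbfleisch suggested that critical Ramsey colorings are close to circulant ones. A weak quantitative form of this suggestion is that $C(n,n)=R(n,n)^{1-o(1)}$. Our result is consistent with it but does not prove it. A more accessible question may be whether circulant colorings can also reproduce the exponential off-diagonal improvements of [3, 13].
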